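# Two-Part Index Codes Leak the Fractional Clique Cover Number to an Adversary With a Low-Noise Copy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Ong, Yeoh, Sadeghi, Kliewer, and Johnson bounded the guessing leakage in index coding using two-part codes, which encode and decode the adversary's known and unknown messages separately. For independent uniform messages these codes are optimal, and their leakage is the broadcast rate of the unknown messages. We determine their limit when the unknown messages are independent uniform bits and the known messages are copies of them through a binary symmetric channel. For every fixed side information graph, as the noise tends to zero, the least leakage rate of a two-part code, normalized by the conditional min-entropy of one bit, tends to the fractional clique cover number. The converse covers nonlinear and stochastic codes of unbounded length, with zero or vanishing error. For unrestricted zero-error codes, the corresponding limit is the size of a largest acyclic induced subgraph. With $n$ unknown messages, the two limits can differ by a factor of order $n/\log n$.

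## I. Introduction

In index coding [1], [2], one broadcast must serve several receivers, each of which already holds some of the messages. For a side information graph $G$, the broadcast rate $\beta(G)$ satisfies

$$\mathrm{mais}(G)\le\beta(G)\le\bar\chi_{\rm f}(G).$$

Here $\mathrm{mais}(G)$ is the size of a largest acyclic induced subgraph [2], and $\bar\chi_{\rm f}(G)$ is the fractional clique cover number [3]. The upper bound comes from sending XORs over cliques, a scheme that can be far from optimal for compression.

Eavesdroppers were introduced to the model in [4]. Liu et al. [5] considered an adversary who knows the messages in a set $P$ and guesses those in its complement $Q$. They measured leakage by the logarithmic increase in the probability of a correct guess. Their achievability result, for every message distribution, places a code for the subproblem on $P$ beside a code for the subproblem on $Q$. We call this a *two-part code*. For independent uniform messages, they showed that two-part codes are optimal and that the optimal leakage equals the broadcast rate on $Q$. The later work [6] adds non-sensitive messages to the uniform model.

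In this work, we ask how far the achievability result of [5] can be improved for correlated messages by choosing the two parts in the best possible way. We take the messages in $Q$ to be independent uniform bits, and those in $P$ to be copies of them with crossover probability $\delta$. Let $G$ be the side information graph on $Q$, and let $\mu=-\ln(1-\delta)$. For each fixed $G$ containing a directed cycle, the optimal single-guess leakage rates, divided by $\mu$, are as follows.

| Codes | $\delta=1/2$, by [5] | $\delta\to0$, this paper |
|---|---|---|
| Two-part, zero or vanishing error | $\beta(G)$ | $\bar\chi_{\rm f}(G)$ |
| Unrestricted, zero error | $\beta(G)$ | $\mathrm{mais}(G)$ |
| Unrestricted, vanishing error | $\beta(G)$ | $0$ |

Our main contribution is the converse for the first row. To first order in $\delta$, no two-part code leaks less than XORs over cliques, however well it compresses. If no two receivers in $Q$ know each other's messages, then every two-part code leaks a $1-o(1)$ fraction of the adversary's remaining min-entropy. The first row also solves, to first order and over all codes, the problem in which the adversary's noisy copy is hidden from the server and the receivers. The other two rows are elementary and are included to measure the loss.

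An eavesdropper with correlated side information is familiar from secure source coding [7], [8], and the exponent of a successful guess was studied in [9]. Those works have one legitimate receiver. In index coding, the closest result we know is that $\bar\chi_{\rm f}(G)$ is the optimal broadcast rate when each receiver may read only one transmitted symbol per decoded symbol [10], [11]. We assume no locality and must derive local structure from the noise.

To do so, we prove an entropy inequality whose error term is uniform in the block length. Mrs. Gerber's Lemma [12] is the classical inequality of this kind, but it depends only on the total input entropy. For linear codes, the binary symmetric channel can also be compared with the erasure channel [13], [14]. We need an exact graph-dependent constant for arbitrary codes. Our proof uses two standard tools, independent samples from a posterior [15] and the biased Fourier expansion [16], to show that the plausible locations of the noise group themselves into cliques.

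## II. System Model and Problem Formulation

*Notation:* Logarithms are natural unless marked otherwise, $h$ is the binary entropy function, and $0\ln0=0$. We identify a binary vector with its support, and write $e_a$ for the vector supported on $\{a\}$.

We use the model of [5] with $2n$ binary messages, where $Q=[n]=\{1,\dots,n\}$ and $P=\{n+1,\dots,2n\}$. Each message is a sequence of length $t$. The messages in $Q$ form $X=(X_1,\dots,X_n)$, which is uniform on $(\{0,1\}^t)^n$. The messages in $P$ form

$$Z=X\oplus N,$$

where $N$ is independent of $X$ and has i.i.d. Bernoulli$(\delta)$ bits, $0<\delta\le1/2$. This source is memoryless and has full support. Since $X$ is uniform, $N$ is also independent of $Z$.

Receiver $i\in[2n]$ wants message $i$ and knows an arbitrary set $A_i$ of other messages. The server broadcasts a finite-valued, possibly randomized function of $(X,Z)$, and the decoders are deterministic. The error probability is the probability that at least one receiver decodes incorrectly.

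A code is *two-part* if its codeword is $(Y_1,Y_2)$, where

- $Y_1$ is generated from $Z$ and $Y_2$ from $X$, with independent private randomness;
- receiver $i\in P$ decodes from $Y_1$ and the messages in $A_i\cap P$;
- receiver $i\in Q$ decodes from $Y_2$ and the messages in $G_i\doteq A_i\cap Q$.

The rates of the two parts are unconstrained.

**Preliminaries on graph parameters:** Let $G$ be the directed graph on $Q$ with an arc from $i$ to $j$ whenever $j\in G_i$. A *clique* is a nonempty vertex set with arcs in both directions between any two of its members. The number $\bar\chi_{\rm f}(G)$ is the minimum of $\sum_Kw_K$ over nonnegative clique weights with $\sum_{K\ni i}w_K=1$ for all $i$.

Call $v\in[0,1]^n$ *admissible* if $\sum_{i\in K}v_i\le1$ for every clique $K$. By linear programming duality,

$$\bar\chi_{\rm f}(G)=\max_{v\text{ admissible}}\sum_iv_i. \tag{1}$$

**Leakage to a guessing adversary:** The adversary knows $Z$ and makes one guess of $X$. Without the codeword, it succeeds with probability $(1-\delta)^{nt}=e^{-nt\mu}$. If $\mathrm P_{\rm s}$ is its optimal average success probability with the codeword, the leakage is

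$$L=nt\mu+\ln \mathrm P_{\rm s}\in[0,nt\mu].$$

As in [5], define

$$\mathcal L=\lim_{\epsilon\to0}\lim_{t\to\infty}\ \inf_{\text{error}\le\epsilon}\frac Lt,\qquad \lambda=\lim_{t\to\infty}\ \inf_{\text{zero error}}\frac Lt .$$

Let $\mathcal L_2$ and $\lambda_2$ be the same quantities with the infima restricted to two-part codes. We do not need the limits in $t$ to exist, since our lower bounds hold for the limit inferior and our upper bounds for the limit superior.

Allowing $c(t)$ guesses, both before and after the codeword is seen, changes $L$ by at most $\ln c(t)$. All our results on leakage rates therefore extend to $c(t)=e^{o(t)}$.

For this source, [5, Theorem 1] reads

$$n\mu-(n-\beta(G))\ln2\le\mathcal L\le\lambda\le\beta(G)\ln2,$$

with the upper bound obtained by a two-part code. The bounds agree at $\delta=1/2$. If $G$ has a cycle and $\delta$ is small, both are weaker than the trivial bounds $0$ and $n\mu$.

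## III. Information Leakage at Low Noise

### A. Leakage Under Two-Part Coding

Put $\ell=\ln(1/\delta)$. The following theorem determines the optimal leakage of two-part codes to first order.

**Theorem 1.** *For every $G$ there is a constant $C_G$ such that, for all $\delta\in(0,1/2]$,*

$$\bar\chi_{\rm f}(G)-C_G\,\ell^{-1/3}\le\frac{\mathcal L_2}{\mu}\le\frac{\lambda_2}{\mu}\le\bar\chi_{\rm f}(G). \tag{2}$$

*For zero-error two-part codes, the lower bound holds for $L/(t\mu)$ at every length $t$.*

The converse rests on the next inequality, which is proved in Section IV. In it, $X$ may have any distribution.

**Theorem 2.** *Fix $G$ and an admissible $v$. There are $C,\delta_0>0$ such that the following holds for all $0<\delta\le\delta_0$ and all $t\ge1$. Let $X\in(\{0,1\}^t)^n$ and a finite-valued $Y$ satisfy*

$$H(X_i\mid Y,X_{G_i})\le\delta t\qquad\text{for all } i\in[n]. \tag{3}$$

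*Let $N$ be independent of $(X,Y)$ and have independent bits, with those of $N_i$ distributed as Bernoulli$(\delta v_i)$. Then*

$$H(X\mid Y,X\oplus N)\le\delta t\Big(-\sum_iv_i\ln v_i+C\ell^{-1/3}\Big).$$

*Proof of the lower bound in (2).* Since $L\ge0$, we may assume that $\delta$ is small by enlarging $C_G$. Consider a two-part code with error at most $\delta/2$ and length $t\ge2/\delta$, and put $Y=Y_2$. Fano's inequality gives (3). For a zero-error code, (3) holds at every length.

Let $v$ attain the maximum in (1), and let $p$ be the law of $(X,Y,Z)$. Let $\tilde p$ be the law obtained by changing the crossover probability of message $i$ to $\delta v_i$. Because $Y$ is generated from $X$ alone, the law of $(X,Y)$ is unchanged and the noise remains independent of it. Thus Theorem 2 applies to $\tilde p$.

The adversary may draw its guess from $\tilde p(\cdot\mid Y,Z)$. By Jensen's inequality,

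$$\mathrm P_{\rm s}\ge\mathbb E_{\tilde p}\Big[\frac{p(X,Y,Z)}{\tilde p(X,Y,Z)}\,\tilde p(X\mid Y,Z)\Big]\ge\exp\big(-D(\tilde p\,\|\,p)-H_{\tilde p}(X\mid Y,Z)\big).$$

The divergence is that between the two noise laws:

$$D(\tilde p\,\|\,p)=\delta t\sum_i(v_i\ln v_i+1-v_i)+O(\delta^2t).$$

When we add the bound of Theorem 2, the terms $v_i\ln v_i$ cancel, leaving

$$-\ln\mathrm P_{\rm s}\le\delta t\big(n-\bar\chi_{\rm f}(G)+O(\ell^{-1/3})\big).$$

The claim follows from $\mu=\delta+O(\delta^2)$. ∎

*Proof of the upper bound in (2).* The middle inequality holds by definition. For the last one, we use the scheme of [3] with optimal weights $w_K$. For each clique $K$, form $\lfloor w_Kt\rfloor$ groups, each containing one unused bit of every message in $K$. The $O(1)$ remaining bits form groups of size one. Let $Y_1=Z$, and let $Y_2$ list the parities of the groups. Every receiver decodes without error.

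The adversary learns exactly the parity of $N$ on each group. On a group of size $k$, its success probability rises from $(1-\delta)^k$ to

$$(1-\delta)^k+\delta(1-\delta)^{k-1}=(1-\delta)^{k-1}.$$

The groups are independent, so each contributes $\mu$ to $L$. There are $t\bar\chi_{\rm f}(G)+O(1)$ groups. ∎

*Remark 1.* The lower bound extends to every fixed memoryless distribution of $X$ with full support, with $C_G$ also depending on that distribution. For small $\delta$ the best guess without the codeword is still $Z$, and the converse used uniformity nowhere else.

### B. Leakage Under Unrestricted Coding

An unrestricted code can publish $Z$ and then encode $N$. This gives the following comparison.

**Proposition 1.** *Let $n\ge2$, $m=\mathrm{mais}(G)$, and $\eta=\delta/(1-\delta)$. Then*

$$m\mu\le\lambda\le m\mu+n\eta^{n/(n-1)}. \tag{4}$$

*If $G$ has a directed cycle and $h(\delta/2)>n\mu$, then $\mathcal L=0$. The latter inequality holds for all sufficiently small $\delta$.*

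*Proof.* The lower bound uses the acyclic-subgraph argument of [2]. The adversary guesses $X_i=Z_i$ outside a largest acyclic set, and then runs the decoders of that set in a topological order. Against a zero-error code, it succeeds with probability at least $e^{-(n-m)t\mu}$.

The upper bound is trivial if $m=n$, so assume $m<n$. The server sends $Z$ and the weights $k_i=|N_i|$. It represents $N_i$ by its rank among the vectors of weight $k_i$, using $r_i=\lceil\log_2\binom t{k_i}\rceil$ bits.

Let $r^*$ be the $(m+1)$th largest of the $r_i$. The $m+1$ longest strings belong to vertices that contain a directed cycle $i_1,\dots,i_d$. The server applies the cycle code [17] to the first $r^*$ bits of the strings on this cycle, sending the XOR for $i_j$ and $i_{j+1}$ for each $j<d$. All other bits are sent uncoded. Each receiver on the cycle knows one of its strings, so all receivers decode.

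Apart from $Z$, the codeword is a function of $N$. Counting its possible values gives

$$e^L\le\sum_{k_1,\dots,k_n}2^{\sum_ir_i-r^*}\eta^{\sum_ik_i}. \tag{5}$$

Put $u=1-1/n$. The $n-m$ smallest $r_i$ sum to at most $nr^*$, so

$$e^L\le2^n\binom nm\Big(\sum_k\binom tk\eta^k\Big)^m\Big(\sum_k\binom tk^u\eta^k\Big)^{n-m}.$$

The first sum is $(1+\eta)^t=e^{t\mu}$. Each of the $t+1$ terms of the second is at most $(1+\eta^{1/u})^{ut}\le\exp(t\eta^{1/u})$. This proves (4).

For vanishing error, send only $Z$ and a fixed symbol if some $k_i$ lies outside $[\delta t/2,\,t-\delta t/2]$. This event has probability tending to zero and contributes at most $1$ to $e^L$. In all other cases, $2^{r^*}\ge e^{th(\delta/2)}/(t+1)$. The count in (5) now gives

$$e^L\le1+2^n(t+1)e^{t(n\mu-h(\delta/2))},$$

which tends to $1$. ∎

**Corollary 1.** *For every $G$ with $n\ge2$,*

$$\lim_{\delta\to0}\frac{\lambda_2}{\lambda}=\frac{\bar\chi_{\rm f}(G)}{\mathrm{mais}(G)}.$$

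*If $G$ has no cycle of length two, then $\mathcal L_2/(n\mu)\to1$. For every $n\ge2$, some $G$ makes the displayed limit at least $n/(2\log_2n+1)$.*

*Proof.* The limit follows from (2) and (4). Without cycles of length two, all cliques are singletons, so $\bar\chi_{\rm f}(G)=n$. Finally, there are tournaments on $n$ vertices whose transitive subtournaments all have at most $2\log_2n+1$ vertices [18]. ∎

The following example shows that efficient compression does not prevent this loss. Identify $Q$ with $\mathbb Z_3^k$, and let $j\in G_i$ iff $j-i\in\{0,1\}^k\setminus\{0\}$. There are no cycles of length two, and $\{0,1\}^k$ induces an acyclic subgraph.

If $\Pi$ is the cyclic shift on three coordinates, then $(I+\Pi)^{\otimes k}$ is the identity plus the adjacency matrix of $G$. Its rank over $\mathbb F_2$ is $2^k$, so it yields a linear code of rate $2^k$ [2]. Hence $\mathrm{mais}(G)=\beta(G)=2^k$. As $\delta\to0$, we obtain $\lambda/\mu\to2^k$, whereas $\lambda_2/\mu\to3^k$.

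*Remark 2.* Theorem 1 is a first-order result for a fixed graph. It does not determine $\mathcal L_2$ or $\lambda_2$ at intermediate noise levels, and we have not optimized its error term.

## IV. Proof of the Entropy Inequality

We work under the hypotheses of Theorem 2 and write $Z=X\oplus N$. Implied constants depend only on $G$ and $v$, and never on $t$, $\delta$, or the law of $(X,Y)$. We take $\delta$ small in terms of $G$ and $v$, and put

$$\theta=\delta^{1/40},\qquad\gamma=\sqrt{(\ln\ell)/\ell}.$$

Let $\Omega=[n]\times[t]$ be the set of bit positions, in lexicographic order. Subscripts $i,j$ denote blocks, meaning whole messages, and subscripts $a,b,b'$ denote positions. For $a$ in block $i$, put $v_a=v_i$ and $\delta_a=\delta v_i$. Note that $\mathbb E|N|=O(\delta t)$ and $H(N)=O(\delta\ell t)$.

Let $(X',N')$ be a conditionally independent copy of $(X,N)$ given $(Y,Z)$. Then $Z=X'\oplus N'$, and $(X',Y,N')$ has the same law as $(X,Y,N)$.

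We will construct from $(Y,Z)$ disjoint sets of positions, each lying over a clique of $G$. Up to $o(\delta t)$ exceptions in expectation, $N$ and $N'$ will meet the same sets and will consist of one position from each set they meet.

### A. Locating the Noise

We often use the fact that the maximum a posteriori (MAP) estimate of a bit errs with probability at most the conditional entropy of the bit. This holds because $h(r)\ge r$ on $[0,1/2]$. We also need two elementary estimates.

**Lemma 1.** *Let $B,D\subseteq\Omega$ be jointly distributed random sets.*

*(a) For $q,q'\in(0,1/2]$,*

$$H(D\mid B)\le\sum_aH(D_a\mid B_a)\le\mathbb E|D\cap B|\ln\tfrac1q+\mathbb E|D\setminus B|\ln\tfrac1{q'}+2q\,\mathbb E|B|+2q'nt.$$

*(b) If the bits of $D$ are independent with means at most $\delta$, then for $q\in(0,1)$,*

$$\mathbb E|D\cap B|\ln\tfrac1q-\frac{\delta}{q}\,\mathbb E|B|\le\sum_aI(D_a;B_a)\le I(D;B).$$

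*Proof.* For (a), bound $H(D_a\mid B_a)$ by the cross-entropy with Bernoulli$(q)$ when $B_a=1$ and with Bernoulli$(q')$ otherwise. Then use $-\ln(1-q)\le2q$.

For (b), apply the variational formula for relative entropy to the test function $D_aB_a\ln(1/q)$. This gives

$$I(D_a;B_a)\ge\mathbb E[D_aB_a]\ln(1/q)-\ln(1+\delta\,\mathbb EB_a/q).$$

Sum over $a$ and use $\ln(1+x)\le x$. The last inequality in (b) follows from the independence of the bits of $D$. ∎

The next lemma shows that the alternative noise $N'$ cannot concentrate on a sparse set determined by the true messages and the codeword.

**Lemma 2.** *For every block $i$, we have $I(N'_i;X,Y)=O(\delta t\ln\ell)$. Consequently, if $U$ is any finite-valued random variable and $B\subseteq\Omega$ is a function of $(X,Y,U)$ with $\mathbb E|B|\le\sqrt\theta\,t$, then*

$$\mathbb E|N'\cap B|=O\big(\gamma^2\delta t+H(U)/\ell\big). \tag{6}$$

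*Proof.* Let $R\subseteq\Omega$ be the part of $N'$ in block $i$. Define

$$S=X\oplus R,\qquad W=S\oplus N=X'\oplus(N'\setminus R).$$

The second expression for $W$ gives $H(W\mid Y)\le H(X\mid Y)+H(N)-H(R)$. On the other hand, $S$ agrees with $X$ outside block $i$. By (3) and the independence of $N$ from $(X,Y)$,

$$H(W,N\mid Y)=H(S,N\mid Y)\ge H(X\mid Y)-\delta t+H(N).$$

Subtracting, we obtain

$$H(R)\le H(N\mid W,Y)+\delta t. \tag{7}$$

Let $\hat S_a$ be the MAP estimate of $S_a$ from $(Y,S_{<a},W_{>a})$, and put $F_a=S_a\oplus\hat S_a$. By the chain rule within each block,

$$\begin{aligned}\mathbb E|F|&\le\sum_jH(S_j\mid Y,S_1,\dots,S_{j-1},W_{j+1},\dots,W_n)\\&\le n\big(H(N)+H(R)+\delta t\big)=O(\delta\ell t).\end{aligned}$$

For the second inequality, once $N$ and $R$ are revealed, the conditioning determines all blocks of $X$ other than $X_j$, so (3) applies.

The bit $N_a\oplus F_a=W_a\oplus\hat S_a$ is a function of $(Y,W,N_{<a})$. Apply the chain rule, followed by Lemma 1(a) with $D=N$, $B=N\oplus F$, $q=1/\ell$, and $q'=\delta$:

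$$H(N\mid W,Y)\le\sum_aH(N_a\mid N_a\oplus F_a)\le\ell\,\mathbb E|N\cap F|+O(\delta t\ln\ell). \tag{8}$$

Next, $F_a$ is a function of $(Y,S,N_{>a})$, and $N_a$ is independent of $N_{>a}$. The chain rule in the reverse order gives

$$\sum_aI(N_a;F_a)\le I(N;Y,S)\le I(N;R\mid X,Y)\le H(R\mid X,Y).$$

Lemma 1(b) with $q=\delta\ell$ therefore yields

$$(\ell-\ln\ell)\,\mathbb E|N\cap F|\le H(R\mid X,Y)+O(\delta t). \tag{9}$$

Since $\mathbb E|N\cap F|=O(\delta t)$, inequalities (7)–(9) give $H(R)\le H(R\mid X,Y)+O(\delta t\ln\ell)$. This is the first assertion.

For (6), we have $I(R;B)\le O(\delta t\ln\ell)+H(U)$. Apply Lemma 1(b) with $D=R$ and $q=\sqrt\theta$, so that $\ln(1/q)=\ell/80$, and sum over $i$. ∎

For a position $a$ in block $i$, define its *context* $\mathcal C_a$ to consist of all positions in the blocks of $G_i$ and all earlier positions in block $i$. For any random $M\subseteq\Omega$, the chain rule and (3) give

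$$\sum_aH\big((X\oplus M)_a\mid Y,(X\oplus M)_{\mathcal C_a}\big)\le n\big(H(M)+\delta t\big). \tag{10}$$

**Lemma 3.** *There is a set $V\subseteq\Omega$, determined by $(Y,Z)$, with $\mathbb E|V|=O(\delta t)$ and $\mathbb E|N\setminus V|=O(\delta^{3/2}t)$.*

*Proof.* Let $\hat Z_a$ be the MAP estimate of $Z_a$ from $(Y,Z_{\mathcal C_a})$, and let $r_a\le1/2$ be its conditional error probability. By (10), $\sum_a\mathbb Eh(r_a)=O(\delta\ell t)$. Define

$$\begin{aligned}V&=\{a:r_a\le\sqrt\delta,\ Z_a\ne\hat Z_a\},\\ V_0&=\{a:r_a>\sqrt\delta\},\\ V_1&=\{a:r_a\le\sqrt\delta,\ X_a\ne\hat Z_a\}.\end{aligned}$$

Since $h(r)\ge r\ell/2$ for $r\le\sqrt\delta$, and $h$ increases on $[0,1/2]$, we have $\mathbb E|V|=O(\delta t)$ and $\mathbb E|V_0|=O(\sqrt\delta\,t)$.

The events $a\in V_0$ and $a\in V_1$ are independent of $N_a$. In particular, $(1-\delta)\mathbb E|V_1|\le\mathbb E|V|$. Since $N\setminus V\subseteq N\cap(V_0\cup V_1)$, we conclude that

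$$\mathbb E|N\setminus V|\le\delta(\mathbb E|V_0|+\mathbb E|V_1|)=O(\delta^{3/2}t).\qquad∎$$

### B. Smoothed Checks

Let $\xi$ have i.i.d. Bernoulli$(\theta)$ bits, independent of everything else. Let $g_a$ be the MAP estimator of $(Z\oplus\xi)_a$ from $Y$ and $(Z\oplus\xi)_{\mathcal C_a}$. Define the *smoothed check* at $a$ by

$$s_a(y,z)=\Pr\nolimits_\xi\big\{(z\oplus\xi)_a\ne g_a(y,(z\oplus\xi)_{\mathcal C_a})\big\}.$$

By (10) with $M=N\oplus\xi$, and because $a\notin\mathcal C_a$,

$$\sum_a\mathbb E\,s_a(Y,Z)=O(\theta\ell t),\qquad s_a(y,z\oplus e_a)=1-s_a(y,z). \tag{11}$$

Write $b\to a$ if $b=a$ or $|s_a(Y,Z\oplus e_b)-s_a(Y,Z)|\ge1/4$. This relation is determined by $(Y,Z)$, and for $b\ne a$ it implies $b\in\mathcal C_a$. Put

$$\Delta(a)=\{b:b\to a\},\qquad\Delta^2(a)=\bigcup_{b\in\Delta(a)}\Delta(b),\qquad\bar s_a=\mathbb E[s_a(Y,Z)\mid X,Y].$$

**Lemma 4.** *For each $a$ there is a set $J_a$, determined by $(X,Y)$ and of size at most $9\theta^{-18}$, such that the following hold except with probability $O(\delta\theta^2)$:*

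*(i) $\Delta^2(a)\subseteq J_a$ and $|N\cap J_a|\le1$;*

*(ii) if $N\cap\Delta(a)=\emptyset$, then $|s_a(Y,Z)-\bar s_a|<1/2$.*

*Proof.* Condition on $(X,Y)=(x,y)$, which does not change the law of $N$. The function $f(\nu)=s_a(y,x\oplus\nu)$ has the form $\mathbb E_\xi\,\varphi(\nu\oplus\xi)$ for a $\{0,1\}$-valued $\varphi$. The bit $(N\oplus\xi)_b$ has mean $p_b=\theta+(1-2\theta)\delta_b$.

Expand $\varphi(\omega)$ in the basis $\prod_{b\in S}(\omega_b-p_b)/\sqrt{p_b(1-p_b)}$, which is orthonormal under the law of $N\oplus\xi$. Averaging over $\xi$ replaces $\omega_b-p_b$ by $(1-2\theta)(\nu_b-\delta_b)$. Since $\theta(1-2\theta)^2\le p_b(1-p_b)$, Parseval's identity gives

$$f(\nu)=\sum_{S\subseteq\Omega}c_S\prod_{b\in S}(\nu_b-\delta_b),\qquad\sum_Sc_S^2\,\theta^{|S|}\le1. \tag{12}$$

Here $c_\emptyset=\bar s_a$. Let $\partial_bf$ be the partial derivative of this multilinear polynomial. Then $|\partial_bf(\nu)|=|f(\nu\oplus e_b)-f(\nu)|$, and $c_b\doteq c_{\{b\}}=\mathbb E\,\partial_bf(N)$ lies in $[-1,1]$.

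At $\nu=N$, the products in (12) are orthogonal and have second moments at most $\delta^{|S|}$. For real coefficients $u_b$ we also have

$$\mathbb E\Big(\sum_bu_b(N_b-\delta_b)\Big)^4\le\delta\sum_bu_b^4+3\delta^2\Big(\sum_bu_b^2\Big)^2. \tag{13}$$

We first prove (i). For $\tau\in\{\theta^2,\theta^5\}$, let $J_a^\tau$ consist of $a$ and the elements of all sets $S$ with $1\le|S|\le2$ and $|c_S|>\tau$. By (12), $|J_a^\tau|\le3\theta^{-2}\tau^{-2}$.

Write $\partial_bf(N)=c_b+\Lambda_b+R_b$, where $\Lambda_b$ and $R_b$ are the parts of degree one and of higher degree in the centered variables. For $b\notin J_a^\tau$, both $c_b$ and all coefficients of $\Lambda_b$ have magnitude at most $\tau$. By (12) and (13),

$$\sum_{b\notin J_a^\tau}\mathbb E\Lambda_b^4\le2\delta\tau^2\theta^{-2}+12\delta^2\theta^{-4},$$

$$\sum_b\mathbb ER_b^2\le\sum_{|S|\ge3}|S|\,c_S^2\,\delta^{|S|-1}\le3\delta^2\theta^{-3}.$$

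If $b\notin J_a^\tau$ and $b\to a$, then $|\Lambda_b|>1/20$ or $|R_b|>1/20$. Markov's inequality and $\delta=\theta^{40}$ give

$$\Pr\{\Delta(a)\not\subseteq J_a^\tau\}=O(\delta\tau^2\theta^{-2}). \tag{14}$$

This holds for every position $a$.

Now set $J'=J_a^{\theta^2}$ and $J_a=\bigcup_{b\in J'}J_b^{\theta^5}$. Then $J'\subseteq J_a$, $|J'|\le3\theta^{-6}$, and $|J_a|\le9\theta^{-18}$. Apply (14) to $a$ with $\tau=\theta^2$, and to every $b\in J'$ with $\tau=\theta^5$. It follows that $\Delta^2(a)\subseteq J_a$ except with probability $O(\delta\theta^2)$. Moreover,

$$\Pr\{|N\cap J_a|\ge2\}\le\delta^2|J_a|^2=O(\delta\theta^4).$$

This proves (i).

For (ii), write

$$f(N)-c_\emptyset=\sum_{b\in N\cap J'}c_b-\sum_{b\in J'}c_b\delta_b+\Lambda+R, \tag{15}$$

where $\Lambda$ is the linear part over positions outside $J'$, and $R$ collects the terms of degree at least two. The second sum has magnitude at most $\delta|J'|\le1/20$. We have $\mathbb E\Lambda^4\le\delta\theta^3+3\delta^2\theta^{-2}$ and $\mathbb ER^2\le\delta^2\theta^{-2}$. Thus $|\Lambda|,|R|\le1/20$ except with probability $O(\delta\theta^3)$.

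Since $\partial_bf(N)$ is independent of $N_b$, Chebyshev's inequality gives

$$\Pr\{\exists\,b\in N:|\partial_bf(N)-c_b|>\tfrac1{20}\}\le400\,\delta\sum_b\mathrm{Var}\,\partial_bf(N)\le800\,\delta^2\theta^{-2}.$$

Exclude all these exceptional events, and suppose $N\cap\Delta(a)=\emptyset$. The first sum in (15) then has at most one term, of magnitude less than $1/4+1/20$. Hence $|f(N)-c_\emptyset|<1/4+4/20<1/2$. ∎

### C. Extracting the Cliques

*Proof of Theorem 2.* Let $\mathcal E_a$ be the event that property (i) of Lemma 4 holds at $a$ and $N\cap\Delta(a)\ne\emptyset$. On this event,

$$N\cap\Delta^2(a)\text{ is a single position, which lies in }\Delta(a)\cap J_a. \tag{16}$$

*Step 1: The event $\mathcal E_a$ holds at almost all $a\in N'$.* If $\mathcal E_a$ fails, then at least one of the following occurs. In each case we bound the expected number of such $a\in N'$.

- Property (i) or (ii) fails at $a$. By Lemma 4, this contributes $O(\delta\theta^2t)$.
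- We have $s_a(Y,Z)<3/4$. The triples $(Y,Z,N')$ and $(Y,Z,N)$ have the same law, so the identity in (11) gives
$$\Pr\{a\in N',\,s_a<3/4\}=\delta_a\Pr\{s_a>1/4\mid N_a=0\}\le8\delta\,\mathbb Es_a.$$
This contributes $O(\delta\theta\ell t)$.
- We have $\bar s_a>1/4$. The set of such positions is determined by $(X,Y)$ and has expected size $O(\theta\ell t)$, which is at most $\sqrt\theta\,t$. By (6), this contributes $O(\gamma^2\delta t)$.

Put $\pi_a=\Pr\{a\in N\mid Y,Z\}$ and $\phi_a=\Pr\{\mathcal E_a^c\mid Y,Z\}$. Given $(Y,Z)$, the event $\mathcal E_a$ is independent of $N'$. Hence

$$\mathbb E\sum_a\pi_a\phi_a=\sum_a\Pr\{a\in N',\,\mathcal E_a^c\}=O(\gamma^2\delta t). \tag{17}$$

Define

$$T=\{a:\pi_a\ge3\gamma,\ \phi_a\le\gamma\},\qquad U=N\setminus T.$$

The set $T$ is determined by $(Y,Z)$, and $\mathbb E|T|=O(\delta t/\gamma)$. Lemma 3 and (17) give

$$\mathbb E|U|=\mathbb E\sum_{a\notin T}\pi_a\le\mathbb E|N\setminus V|+3\gamma\,\mathbb E|V|+\gamma^{-1}\mathbb E\sum_a\pi_a\phi_a=O(\gamma\delta t). \tag{18}$$

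*Step 2: The relation $\to$ is an equivalence relation on $T$.* Fix $(Y,Z)$, which fixes both the relation and $T$. Reflexivity holds by definition.

Suppose $a,b\in T$ and $b\to a$. With conditional probability at least $3\gamma-2\gamma>0$, we have $a\in N$ and both $\mathcal E_a$ and $\mathcal E_b$ hold. For any such outcome,

$$\emptyset\ne N\cap\Delta(b)\subseteq N\cap\Delta^2(a)=\{a\}.$$

Thus $a\to b$, which proves symmetry.

Suppose $b'\to b\to a$ in $T$. With positive conditional probability, $b'\in N$ and $\mathcal E_a$ holds. Then $b'$ is the position in (16), so $b'\to a$. This proves transitivity.

Any two positions in an equivalence class lie in each other's contexts. They therefore belong to distinct blocks $i,j$ with $i\in G_j$ and $j\in G_i$. The blocks of a class $K$ thus form a clique, and

$$|K|\le n,\qquad\sum_{a\in K}v_a\le1. \tag{19}$$

*Step 3: The sets $N$ and $N'$ meet almost the same classes.* Let $\mathcal K$ and $\mathcal K'$ be the families of classes that meet $N$ and $N'$, respectively. Take $K\in\mathcal K'\setminus\mathcal K$ and $a\in K\cap N'$. If $\mathcal E_a$ holds, the position in (16) lies outside $T$, since otherwise it would belong to $K$. In that case $a$ belongs to

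$$B=\{b:J_b\cap U\ne\emptyset\}.$$

The set $B$ is a function of $(X,Y,U)$. Since $U\subseteq N$, we have $\mathbb E|B|\le9\delta\theta^{-18}nt\le\sqrt\theta\,t$. Lemma 1(a), with an empty conditioning set and $q'=\delta^2$, together with (18) gives

$$H(U)\le2\ell\,\mathbb E|U|+2\delta^2nt=O(\gamma\delta\ell t).$$

By (6), $\mathbb E|N'\cap B|=O(\gamma\delta t)$. Combining this with (17) bounds $\mathbb E|\mathcal K'\setminus\mathcal K|$. Since $N$ and $N'$ are exchangeable given $(Y,Z)$,

$$\mathbb E|\mathcal K\,\triangle\,\mathcal K'|=O(\gamma\delta t). \tag{20}$$

*Step 4: Describing the noise.* Form $\tilde N$ by taking one position from each $K\in\mathcal K'$. Take the first position of $K\cap N$ if this set is nonempty, and the first position of $K$ otherwise. Put $D=N\oplus\tilde N$.

Every $a\in D$ lies in $U$, in a class of $\mathcal K\triangle\mathcal K'$, or in a class containing at least two positions of $N$. In the last case, property (i) fails at $a$. By (18)–(20) and Lemma 4,

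$$\mathbb E|D|=O(\gamma\delta t).$$

By the conditional independence of $N$ and $N'$, and because $V\cup T$ is a function of $(Y,Z)$,

$$H(X\mid Y,Z)=H(N\mid Y,Z,N')\le H(\tilde N\mid Y,Z,N')+H(D\mid V\cup T). \tag{21}$$

Given $(Y,Z,N')$, the family $\mathcal K'$ is fixed. Give each choice of one position per class the weight $\prod_av_a$, with the product taken over the chosen positions. By (19), these weights sum to $\prod_{K\in\mathcal K'}\sum_{a\in K}v_a\le1$. Gibbs' inequality then gives

$$H(\tilde N\mid Y,Z,N')\le\mathbb E\sum_{a\in\tilde N}\ln\frac1{v_a}\le-\delta t\sum_iv_i\ln v_i+O(\mathbb E|D|).$$

Here we used that every $a\in T$ has $v_a>0$, so that $\ln(1/v_a)=O(1)$.

Finally, $D\setminus(V\cup T)\subseteq N\setminus V$. Lemma 1(a) with $q=\gamma^2$ and $q'=\delta^2$ gives

$$\begin{aligned}H(D\mid V\cup T)&\le2\,\mathbb E|D|\ln\tfrac1\gamma+2\ell\,\mathbb E|N\setminus V|+2\gamma^2\,\mathbb E|V\cup T|+2\delta^2nt\\&=O\big(\delta t\,\gamma\ln\tfrac1\gamma\big).\end{aligned}$$

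Since $\gamma\ln(1/\gamma)=O(\ell^{-1/3})$, substituting both bounds into (21) proves the theorem. ∎

## References

[1] Y. Birk and T. Kol, "Informed-source coding-on-demand (ISCOD) over broadcast channels," in *Proc. IEEE INFOCOM*, 1998.

[2] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[3] A. Blasiak, R. Kleinberg, and E. Lubetzky, "Broadcasting with side information: Bounding and approximating the broadcast rate," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[4] S. H. Dau, V. Skachek, and Y. M. Chee, "On the security of index coding with side information," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[5] Y. Liu, L. Ong, P. L. Yeoh, P. Sadeghi, J. Kliewer, and S. Johnson, "Information leakage in index coding," in *Proc. IEEE ITW*, 2021, arXiv:2205.10821.

[6] Y. Liu, L. Ong, P. L. Yeoh, P. Sadeghi, J. Kliewer, and S. Johnson, "Information leakage in index coding with sensitive and non-sensitive messages," arXiv:2205.10827, 2022.

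[7] V. Prabhakaran and K. Ramchandran, "On secure distributed source coding," in *Proc. IEEE ITW*, 2007.

[8] Y.-K. Chia and K. Kittichokechai, "On secure source coding with side information at the encoder," arXiv:1307.0974, 2013.

[9] I. Issa and A. B. Wagner, "Measuring secrecy by the probability of a successful guess," arXiv:1507.02342, 2015.

[10] I. Haviv and M. Langberg, "On linear index coding for random graphs," in *Proc. IEEE ISIT*, 2012.

[11] L. Natarajan, P. Krishnan, and V. Lalitha, "On locally decodable index codes," in *Proc. IEEE ISIT*, 2018.

[12] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[13] J. Hązła, A. Samorodnitsky, and O. Sberlo, "On codes decoding a constant fraction of errors on the BSC," in *Proc. ACM STOC*, 2021.

[14] "A sharp Bhattacharyya entropy inequality for binary linear codes," arXiv:2612.21208, 2026.

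[15] H. Nishimori, *Statistical Physics of Spin Glasses and Information Processing*. Oxford University Press, 2001.

[16] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[17] M. A. R. Chaudhry, Z. Asad, A. Sprintson, and M. Langberg, "On the complementary index coding problem," in *Proc. IEEE ISIT*, 2011.

[18] P. Erdős and L. Moser, "On the representation of directed graphs as unions of orderings," *Publ. Math. Inst. Hungar. Acad. Sci.*, vol. 9, 1964.
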